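# Sharp Generalization Bounds for Matrix Completion with Incomplete Side Information under Adaptive Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal complement matrix completion (OCMC) uses incomplete side information by constraining two nuclear norms: that of the matrix, and that of its projection away from the known subspaces. The existing generalization bound assumes independent observations, and we show that its only term reflecting the side information is invalid. We replace it by a bound that holds when every observation may depend arbitrarily on the past. The bound is governed by an explicit capacity, computed from pivoted QR factorizations of the side information. It is optimal up to a universal constant for every pair of side-information matrices, under a mild lower bound on the nuclear norm radius. For all radii, we determine the worst-case error over side information of given ranks. As a consequence, the sample complexity of the OCMC class is a term that decreases linearly with the completeness level, plus a floor that remains even for perfect side information.

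## 1. Introduction

Matrix completion predicts the entries of a matrix from a sample of them. Row and column features can help, but they rarely span the singular subspaces of the target. For this situation, Chang, Zhang and Zhang (2025) introduced the OCMC model. It bounds the nuclear norm of a candidate matrix by $\mathcal X$, and that of its orthogonal complement projection by $\mathcal P$.

Their main theorem (Theorem 3.3 there) concerns $s$ independent observations and an $L$-Lipschitz loss bounded by $\mathcal B$. It states that, with probability $1-\delta$, every feasible $X$ satisfies

$$
\mathcal L(X)\le\hat{\mathcal L}(X)+\mathcal B\sqrt{\frac{\log(1/\delta)}{2s}}+C\min\left\{L\mathcal Q\mathcal S\mathcal P\sqrt{\frac{\log 2N}{s}},\ \sqrt{\frac{L\mathcal B\mathcal X\sqrt N}{s}}\right\}.\tag{1}
$$

Here $\mathcal L$ and $\hat{\mathcal L}$ are the generalization and empirical errors, $N$ is the larger dimension, and $\mathcal Q,\mathcal S$ depend on the side information.

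The second term in the minimum is the bound of Shamir and Shalev-Shwartz (2014), which ignores side information. The first term is false in general (Section 2.1). The distribution-free inductive bounds of Ledent et al. (2021a,b) do use features, but they also require independent observations. This excludes, for instance, a recommender system that selects items according to earlier ratings. Appendix A discusses earlier work and the origin of our tools.

**Main contributions.**

- We remove the independence assumption. Under any adaptive sampling rule, the last term of (1) can be replaced by $C\mathcal B\sqrt{D/s}$, with $D$ given by (5). The confidence term is unchanged, and there is no further logarithmic factor.
- We prove a matching lower bound for each fixed pair of side-information matrices, whenever $\mathcal X\ge(\mathcal B/L)\sqrt{mn}$. Under adaptive sampling, the ramp loss attains it. Over the whole loss class, it holds even for independent sampling and for every estimator.
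- We determine the worst-case error over side information of given ranks for all $\mathcal X$, $\mathcal P$ and $s$.
- We derive the correct dependence on the completeness level, and a faster rate for least squares under adaptive sampling.

**Notations:** Matrices are $m\times n$, and $N=\max\{m,n\}$. We write $e=(i,j)$ for a position and $X_e$ for the entry there. The nuclear and Frobenius norms are $\|\cdot\|_*$ and $\|\cdot\|_F$, and $\mathrm{KL}$ is the relative entropy. The letter $C$ denotes universal constants, and $\asymp$ denotes equality up to such constants.

## 2. OCMC Model with Adaptive Sampling

### 2.1. From Independent to Adaptive Sampling

Let $A\in\mathbb R^{m\times a}$ and $B\in\mathbb R^{n\times b}$ have orthonormal columns, with $1\le a,b\le\min\{m,n\}$. Put $P_A=AA^T$ and $P_B=BB^T$. The OCMC feasible set is

$$
\mathfrak X=\{X:\ \|X\|_*\le\mathcal X,\ \ \|(I-P_A)X(I-P_B)\|_*\le\mathcal P\}.
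$$

We take $\mathcal X>0$. Projections do not increase the nuclear norm, so we may assume $0\le\mathcal P\le\mathcal X$.

The observations $(e_t,y_t)$, $t\le s$, form an arbitrary process adapted to a filtration $(\mathcal H_t)$, with labels $y_t$ in a Euclidean space. We write $\mathbb E_{t-1}$ for integration of $(e_t,y_t)$ against its conditional law given $\mathcal H_{t-1}$, and $p_t$ for the conditional law of $e_t$. The loss $\ell(x,y)\in[0,\mathcal B]$ is measurable and $L$-Lipschitz in $x$. With $\ell_t(X)=\ell(X_{e_t},y_t)$, define

$$
\hat{\mathcal L}(X)=\frac1s\sum_{t=1}^s\ell_t(X),\qquad
\mathcal L(X)=\frac1s\sum_{t=1}^s\mathbb E_{t-1}\ell_t(X),\qquad
\Delta=\sup_{X\in\mathfrak X}\big(\mathcal L(X)-\hat{\mathcal L}(X)\big).
$$

Thus $\mathcal L$ is the risk under the average of the sampling distributions actually used. For i.i.d. observations it is the generalization error in (1). The model also covers Markov sampling, sampling without replacement and bandit policies.

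Let $\mathcal E^{\rm ad}$ be the supremum of $\mathbb E\Delta$ over all such losses and processes. Let $\mathcal E^{\rm iid}\le\mathcal E^{\rm ad}$ be the same supremum restricted to i.i.d. processes.

**A counterexample to the first term of (1).** Take $A=\mathbf 1/\sqrt m$, $B=\mathbf 1/\sqrt n$, the all-ones target, $\mathcal X=\sqrt{mn}$ and $\mathcal P=0$. Use the loss $\min\{|x-y|,1\}$ and $2\le s\le n/2$ independent uniform observations. Let $u$ be the indicator vector of the sampled columns. Then $X=\mathbf 1u^T$ is feasible, $\hat{\mathcal L}(X)=0$ and $\mathcal L(X)\ge1/2$, for every sample. With $\delta=1/2$, (1) would give $\mathcal L(X)<0.42$.

The gap in the proof of (1) is the replacement of the projection by an invertible perturbation without changing $\mathcal P$. A valid bound must account for the matrices $AU$ and $VB^T$, on which the second constraint has no effect.

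### 2.2. Capacity of the Side Information

Select rows $i_1,\dots,i_a$ of $A$ greedily. Row $i_l$ has the largest distance from the span of the rows already selected, and $\alpha_l$ is that distance. This is QR factorization with pivoting (Businger & Golub, 1965), and $1\ge\alpha_1\ge\dots\ge\alpha_a>0$.

Multiplying $A$ on the right by an orthogonal matrix does not change $\mathfrak X$. In the Gram–Schmidt basis of the selected rows, we therefore have

$$
\sum_{k\ge l}A_{ik}^2\le\alpha_l^2\ \text{ for all }i,\qquad A_{i_ll}=\alpha_l,\qquad A_{i_lk}=0\ \text{ for }k>l.\tag{2}
$$

Summing the first inequality over $i$ gives $\alpha_l^2\ge(a-l+1)/m$. Define the *capacity*

$$
\mathcal C_A(\tau)=\max\Big\{\sum_{l=1}^a\log(1+\alpha_lx_l):\ x_l\ge0,\ \sum_lx_l\le\tau\Big\}.\tag{3}
$$

This is a water-filling problem, solved by $x_l=(w-1/\alpha_l)_+$ for a suitable level $w$. Concavity of the logarithm gives

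$$
\mathcal C_A(\tau)\le a\log(1+\alpha_1\tau/a)\le\alpha_1\tau,\qquad
\mathcal C_A(\kappa\tau)\le\kappa\,\mathcal C_A(\tau)\quad(\kappa\ge1).\tag{4}
$$

Define the pivots $\beta_l$ and the capacity $\mathcal C_B$ in the same way. For a resolution $\gamma>0$, set

$$
D(\gamma)=n\,\mathcal C_A\Big(\frac{\mathcal X}{\gamma\sqrt n}\Big)+m\,\mathcal C_B\Big(\frac{\mathcal X}{\gamma\sqrt m}\Big)+mn\log\Big(1+\frac{\mathcal P\sqrt N}{\gamma mn}\Big),\qquad D=D(\mathcal B/L).\tag{5}
$$

The last term has the same form as the others: it equals $N\mathcal C_I(\mathcal P/(\gamma\sqrt N))$, where $I$ is the identity of size $\min\{m,n\}$. By (4), $D(\gamma/\kappa)\le\kappa D(\gamma)$ for $\kappa\ge1$.

## 3. Recovery Analysis

### 3.1. PAC-Bayes Model

We say that a set $K$ of matrices has a *$(\gamma,H)$-smoothing* if there are probability measures $\pi$ and $\rho_X$, $X\in K$, on matrices such that:

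- $\mathrm{KL}(\rho_X\|\pi)\le H$;
- under $Y\sim\rho_X$, every entry $Y_e$ has mean $X_e$ and variance at most $\gamma^2$.

The variance is controlled at every position, so one smoothing serves all sampling rules. Write $S(X)=s(\mathcal L(X)-\hat{\mathcal L}(X))$.

**Lemma 3.1.** *Let $L=\mathcal B=1$ and $H>0$. Suppose that $\mathfrak X$ has a $(\gamma,H/\gamma)$-smoothing for every $\gamma\in(0,1]$. Then, for all $\lambda>0$,*

$$
\log\mathbb E\exp\Big(\lambda\sup_{X\in\mathfrak X}S(X)\Big)\le\frac{\lambda^2s}{8}+28\lambda\sqrt{Hs}.
$$

### 3.2. Main Results

The main estimate is that the capacity controls the cost of smoothing.

**Lemma 3.2.** *For every $\gamma>0$, the set $\mathfrak X$ has a $(\gamma,CD(\gamma))$-smoothing.*

The two lemmas are proved in Appendices B and C. Together they give the upper bound.

**Theorem 3.3.** *For every adaptive sampling process, $\mathbb E\Delta\le C\mathcal B\sqrt{D/s}$. Moreover, with probability at least $1-\delta$, all $X\in\mathfrak X$ satisfy*

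$$
\mathcal L(X)\le\hat{\mathcal L}(X)+\mathcal B\sqrt{\frac{\log(1/\delta)}{2s}}+C\mathcal B\sqrt{\frac Ds}.
$$

*Proof.* Replacing $\ell(x,y)$ by $\ell(\mathcal Bx/L,y)/\mathcal B$ and $\mathfrak X$ by $(L/\mathcal B)\mathfrak X$ reduces to $L=\mathcal B=1$. By Lemma 3.2 and $D(\gamma)\le D/\gamma$, Lemma 3.1 applies with $H=CD$. Jensen's inequality with $\lambda\downarrow0$ gives the first claim. Chernoff's bound gives $\Pr\{s\Delta>28\sqrt{Hs}+x\}\le e^{-2x^2/s}$, which is the second. ∎

For the lower bound, a label $(\theta,\varepsilon)\in\mathbb R\times\{\pm1\}$ reports whether a rating exceeds a threshold $\theta$. The associated *ramp loss* is $\min\{\mathcal B,(\mathcal B/2-L\varepsilon(x-\theta))_+\}$.

**Theorem 3.4.** *Fix any $A$ and $B$. Assume that $D\ge3N$, or that*

$$
\alpha_1\mathcal X\ge(\mathcal B/L)\sqrt n\quad\text{and}\quad\beta_1\mathcal X\ge(\mathcal B/L)\sqrt m.\tag{6}
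$$

*Condition (6) always holds if $\mathcal X\ge(\mathcal B/L)\sqrt{mn}$. Put $\mathcal R=\mathcal B\min\{1,\sqrt{D/s}\}$. For every $s\ge1$:*

1. *For the ramp loss, some adaptive process has $\mathbb E\Delta\ge\mathcal R/16$.*
2. *For some loss, some i.i.d. process has $\mathbb E\Delta\ge\mathcal R/16$.*
3. *For that loss and every estimator $\hat X$, feasible or not, some i.i.d. process has $\mathbb E\mathcal L(\hat X)-\min_{\mathfrak X}\mathcal L\ge\mathcal R/48$.*

*In particular, $\mathcal E^{\rm iid}\asymp\mathcal E^{\rm ad}\asymp\mathcal R$.*

When $L=\mathcal B$, the condition $\mathcal X\ge\sqrt{mn}$ says only that the first constraint admits the all-ones matrix. For the worst side information of given ranks, no condition is needed. Let $D^*$ be the value of $D$ when all pivots equal one, so that $\mathcal C_A(\tau)=a\log(1+\tau/a)$ and $\mathcal C_B(\tau)=b\log(1+\tau/b)$.

**Theorem 3.5.** *One always has $\mathcal E^{\rm ad}\le CL\mathcal X/\sqrt s$. For all $\mathcal X$, $\mathcal P$ and $s$, with suprema over side information of ranks $a$ and $b$,*

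$$
\sup_{A,B}\mathcal E^{\rm iid}\asymp\sup_{A,B}\mathcal E^{\rm ad}\asymp\min\Big\{\mathcal B,\ \frac{L\mathcal X}{\sqrt s},\ \mathcal B\sqrt{\frac{D^*}{s}}\Big\}.
$$

These theorems are proved in Appendices D and E. The next two corollaries, proved in Appendix F, concern the number of observations.

**Corollary 3.6.** *Under the hypothesis of Theorem 3.4, and for $\epsilon<\mathcal B/48$, a worst-case expected excess risk of $\epsilon$ over $\mathfrak X$ requires $\Theta(\mathcal B^2D/\epsilon^2)$ observations. Empirical risk minimization achieves this under every adaptive process.*

*In particular, let $m=n=N$ and $L=\mathcal B=1$. Let $R$ have $r$ nonzero singular values, all equal to $N/\sqrt r$. Let $A,B$ consist of $\eta r\ge1$ matched pairs of its singular vectors, with squared row norms at most $\mu\eta r/N$. Choose the smallest $\mathcal X,\mathcal P$ for which $R$ is feasible. Then, with constants depending only on $\mu$,*

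$$
D\asymp(1-\eta)\sqrt r\,N^{3/2}+\eta rN\log(2/\eta).\tag{7}
$$

**Corollary 3.7.** *Let $y_t=R_{e_t}+\zeta_t$, where $R\in\mathfrak X$ and $\mathbb E[e^{\lambda\zeta_t}\mid\mathcal H_{t-1},e_t]\le e^{\lambda^2/2}$ for all $\lambda\in\mathbb R$. Let $\hat X$ be a least squares estimate over $\mathfrak X$, and put $\bar p=s^{-1}\sum_tp_t$. For each $\gamma>0$, with probability at least $1-2\delta$,*

$$
\frac1s\sum_t(\hat X-R)_{e_t}^2+\sum_e\bar p(e)\min\{(\hat X-R)_e^2,1\}\le C\Big(\gamma^2+\frac{D(\gamma)+\log(1/\delta)}s\Big).
$$

*For $\epsilon\le1$, error $O(\epsilon)$ is thus reached after $D(1)\epsilon^{-3/2}+\epsilon^{-1}\log(1/\delta)$ observations.*

### 3.3. Discussion

- *Comparison with (1).* By (4), $D\le3(L/\mathcal B)\mathcal X\sqrt N$. So Theorem 3.3 implies the valid part of (1), up to its universal constant, without independence. It can be polynomially stronger: at $\eta=1$, (7) gives $rN$ in place of $\sqrt rN^{3/2}$.
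- *Completeness.* The parameter $\eta$ is the completeness level of Chang et al. They report a sample complexity that decreases quadratically and reaches $O(\log N)$ at $\eta=1$. By (7), the decreasing term is linear in $1-\eta$, and the value at $\eta=1$ is of order $rN$.
- *The cost of adaptivity.* For a fixed loss, independent-sampling bounds do not carry over. Take the ramp loss and $\mathcal P=0$. Then $\mathfrak X$ lies in a linear space of dimension at most $an+bm$. The classical pseudo-dimension bound gives $\mathbb E\Delta\le C\mathcal B\sqrt{(an+bm)/s}$ for i.i.d. data, whatever $\mathcal X$ is. Under adaptive sampling the exact complexity is $D$, which grows like $(an+bm)\log\mathcal X$.

## 4. Conclusion

The capacity (5) determines the worst-case generalization error of OCMC up to a universal constant, for every choice of side information and arbitrary adaptive sampling. The result has two limits. When the hypothesis of Theorem 3.4 fails, we prove sharpness only in the worst case over $A,B$. Also, our i.i.d. lower bound uses a periodic loss and random labels, so particular losses may have smaller i.i.d. error.

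## A. Related Work

**Transductive Matrix Completion:** Shamir and Shalev-Shwartz (2014) proved the distribution-free sample complexity $O(\mathcal X\sqrt N/\epsilon^2)$. Hazan et al. (2012) proved its optimality using blocks of signs. They also gave a regret bound for convex losses and bounded entries, whose logarithmic factor was removed by Moridomi et al. (2017). The order $\mathcal P\sqrt N$ in (5) goes back to these works.

**Inductive Matrix Completion:** Chiang et al. (2015) treated imperfect features, and Ledent et al. (2021a) studied sums of orthogonal blocks. The closest distribution-free bound is that of Ledent et al. (2021b). For the block $AU$ and independent data, it gives complexity $\alpha_1\mathcal X\sqrt n$ times logarithmic factors. By (4), the first term of (5) is at most this quantity without the logarithms, and it grows only logarithmically in $\mathcal X$ for large radii. Agarwal et al. (2026) and Yang and Ma (2026) give estimation rates under specific sampling and noise models. Herbster et al. (2020) and Liu et al. (2020) analyze particular online algorithms with side information, rather than uniform deviations.

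**Dependent Observations:** Rakhlin et al. (2015) and Block et al. (2021) bound uniform martingale deviations by abstract sequential complexities. Lemma 3.1 is a bound of this kind. It combines PAC-Bayesian chaining (Audibert & Bousquet, 2007), PAC-Bayes for martingales (Seldin et al., 2012) and an inequality of Bercu and Touati (2008). Gaussian posteriors follow Langford and Shawe-Taylor (2002), and Corollary 3.7 adapts the least squares argument of Russo and Van Roy (2013). The lower bounds use the repeated queries of Ben-David et al. (2009), triangular rounding as in Babai (1986), and Assouad's method. Our contribution is the formula (5), together with the smoothing and the encoding that match it.

## B. Proof of Lemma 3.1

We use the Donsker–Varadhan inequality in the following form. Let $F(Y)$ be a random function with $\mathbb Ee^{F(Y)}\le1$ for each fixed $Y$, and let $\pi$ be a fixed prior. Then $Z=\log\int e^Fd\pi$ satisfies

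$$
\mathbb Ee^Z\le1,\qquad\int F\,d\rho\le\mathrm{KL}(\rho\|\pi)+Z\quad\text{for all }\rho\text{ that integrate }F.\tag{8}
$$

**Two exponential inequalities.** Hoeffding's lemma gives $\mathbb E\exp(uS(Y)-u^2s/8)\le1$ for all $u>0$. For two matrices $Y,Y'$, put

$$
\xi_t=\ell_t(Y)-\ell_t(Y'),\qquad V(Y,Y')=\tfrac12\sum_t\big(\xi_t^2+\mathbb E_{t-1}\xi_t^2\big).
$$

The inequality $e^{x-x^2/2}\le1+x+x^2/2$ holds for all real $x$. Taking $x=-u\xi_t$ gives

$$
\mathbb E_{t-1}e^{-u\xi_t-u^2\xi_t^2/2}\le\exp\big(-u\,\mathbb E_{t-1}\xi_t+u^2\,\mathbb E_{t-1}\xi_t^2/2\big).
$$

By iterated conditioning, $\mathbb E\exp\big(u(S(Y)-S(Y'))-u^2V(Y,Y')\big)\le1$.

**Chaining.** Fix $\gamma\in(0,1]$ and weights $w_k>0$, $k\ge0$, with $\sum_kw_k\le1$. Let $(\pi_k,\rho_{X,k})$ be the smoothing at resolution $\gamma_k=2^{-k}\gamma$.

For $k\ge1$, under $\rho_{X,k}\otimes\rho_{X,k-1}$, each $Y_e-Y'_e$ has second moment at most $5\gamma_k^2$. Since $|\xi_t|\le|Y_{e_t}-Y'_{e_t}|$, the integral of $V$ under this law is at most $5s\gamma_k^2$ on every sample path. Set

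$$
h_0=\frac H\gamma,\quad v_0=\frac s8,\qquad h_k=\frac{3H}{2\gamma_k},\quad v_k=5s\gamma_k^2\quad(k\ge1).
$$

Apply (8) at level $k$ with $u=\lambda/w_k$. At level $0$, use the first exponential inequality and the prior $\pi_0$. At level $k\ge1$, use the second and the prior $\pi_k\otimes\pi_{k-1}$. Multiply by $w_k$ and sum over $k\le J$. The left side telescopes, so for all $X\in\mathfrak X$,

$$
\lambda\int S\,d\rho_{X,J}\le\sum_{k\le J}\Big(w_kZ_k+w_kh_k+\frac{\lambda^2v_k}{w_k}\Big).
$$

The variables $Z_k$ do not depend on $X$, and convexity gives $\mathbb E\exp(\sum_{k\le J}w_kZ_k)\le1$. Also $|S(X)-\int S\,d\rho_{X,J}|\le2s\gamma_J$. Letting $J\to\infty$ yields

$$
\log\mathbb E\exp\Big(\lambda\sup_{\mathfrak X}S\Big)\le\sum_{k\ge0}\Big(w_kh_k+\frac{\lambda^2v_k}{w_k}\Big).\tag{9}
$$

**Choice of weights.** Put $z=\lambda\sqrt{s/H}$, $\gamma=\min\{1,1/z\}$ and $\vartheta=z\gamma^2/2\le1/2$. For $k\ge1$, let $w_k=\vartheta2^{-3k/2}$. These weights sum to at most $\vartheta$, and the $k$-th term of (9) is at most $(\tfrac34+10)zH2^{-k/2}$. The terms with $k\ge1$ therefore sum to at most $26zH$.

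If $z\le1$, take $w_0=\vartheta$. The term $k=0$ is then $\frac34zH$. If $z>1$, take $w_0=1-\vartheta$. Then $1/w_0\le1+1/z$, and the term is at most $z^2H/8+\frac98zH$. Since $z^2H=\lambda^2s$ and $zH=\lambda\sqrt{Hs}$, the lemma follows. ∎

## C. Proof of Lemma 3.2

We first treat one block.

**Lemma C.1.** *If $a\le n$, the set $\{AU:\|U\|_*\le\tau\sqrt n\}$ has a $(3,Cn\,\mathcal C_A(\tau))$-smoothing.*

*Proof.* We construct laws for $U\in\mathbb R^{a\times n}$ and push them forward by $U\mapsto AU$. This does not increase relative entropy.

Suppose first that $\alpha_1\tau<1$. Let the prior have independent $\mathcal N(0,\alpha_1^{-2})$ entries, and let the posterior be its translate by $U$. By (2), each entry of the image has variance at most $1$. The relative entropy is

$$
\alpha_1^2\|U\|_F^2/2\le n(\alpha_1\tau)^2/2\le n\log(1+\alpha_1\tau)\le n\,\mathcal C_A(\tau).
$$

Now suppose that $\alpha_1\tau\ge1$. Let $q$ be the largest $l\le a$ with $\alpha_l\tau\ge l$. Put $v=\tau/q$ and $\alpha_{a+1}=0$. Then $\alpha_lv\ge1$ for $l\le q$, and $\alpha_{q+1}v\le2$. Taking $x_l=v$ for $l\le q$ in (3) gives

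$$
\mathcal C_A(\tau)\ge\sum_{l\le q}\log(1+\alpha_lv)\ge q\log2.\tag{10}
$$

*Posterior.* Add independent centered Gaussian noise to the entries of $U$, with variance $\sigma_l^2$ in row $l$, where

$$
\sigma_l^2=\frac1q\sum_{k\le l}\alpha_k^{-2}\quad(l\le q),\qquad\sigma_l^2=v^2\quad(l>q).
$$

Note that $\sigma_l\le v$ for all $l$. By (2), an entry in row $i$ of the image has variance

$$
\sum_l\sigma_l^2A_{il}^2\le\frac1q\sum_{k\le q}\alpha_k^{-2}\sum_{l\ge k}A_{il}^2+v^2\alpha_{q+1}^2\le5.
$$

*Prior.* Sudakov's inequality states that a set of Gaussian width $w$ has a Euclidean $\varrho$-net of logarithmic size at most $Cw^2/\varrho^2$. A standard Gaussian $a\times n$ matrix has expected operator norm at most $\sqrt a+\sqrt n$. For both facts see Vershynin (2018, Sections 7.3–7.4).

Our nuclear norm ball thus has width at most $2\tau n$. It has a Frobenius net $\mathcal U$ of radius $v\sqrt{nq}$ with $\log|\mathcal U|\le Cnq$. Let the prior be the uniform mixture of the laws $\mathcal N(U_0,v^2I)$, $U_0\in\mathcal U$.

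*Relative entropy.* Compare the posterior with the mixture component whose center $U_0$ is nearest to $U$. Since $\sigma_l\le v$, the Gaussian formula gives

$$
\mathrm{KL}\le\log|\mathcal U|+\frac{\|U-U_0\|_F^2}{2v^2}+n\sum_{l\le q}\log\frac v{\sigma_l}\le Cnq+n\sum_{l\le q}\log\frac v{\sigma_l}.
$$

The pivots decrease, so $\sigma_l^2\ge\frac l{2q}\alpha_{\lceil l/2\rceil}^{-2}$ for $l\le q$. Using (10) and $q!\ge(q/e)^q$,

$$
\sum_{l\le q}\log\frac v{\sigma_l}\le\sum_{l\le q}\log(\alpha_{\lceil l/2\rceil}v)+\frac12\sum_{l\le q}\log\frac{2q}l\le2\,\mathcal C_A(\tau)+q.
$$

A second use of (10) gives $\mathrm{KL}\le Cn\,\mathcal C_A(\tau)$. ∎

*Proof of Lemma 3.2.* Every $X\in\mathfrak X$ can be written as

$$
X=AU+VB^T+W,\qquad U=A^TX,\quad V=(I-P_A)XB,\quad W=(I-P_A)X(I-P_B).
$$

Here $\|U\|_*,\|V\|_*\le\mathcal X$ and $\|W\|_*\le\mathcal P$.

Apply Lemma C.1 with $\tau=9\mathcal X/(\gamma\sqrt n)$ and rescale by $\gamma/9$. This smooths the first block at resolution $\gamma/3$. By (4), the cost is at most $C$ times the first term of $D(\gamma)$. The second block is handled by transposition. For the third, transpose if necessary so that $m\le n$, and use $I_m$ in place of $A$ and $\mathcal P$ in place of $\mathcal X$.

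Finally, convolve the three priors, and convolve the three posteriors. Means and variances add, and the relative entropy is at most the sum of the three costs. ∎

## D. Proof of Theorem 3.4

Rescale so that $L=\mathcal B=1$. The claim about (6) follows from $\alpha_1^2\ge1/m$ and $\beta_1^2\ge1/n$.

**From capacity to binary digits.** Call a vector $\nu$ of $a$ nonnegative integers *admissible* if $\sum_l(2^{\nu_l}-1)/\alpha_l\le\tau$. Let $G$ be the largest value of $\sum_l\nu_l$ over admissible vectors.

**Lemma D.1.** *If $\alpha_1\tau\ge1$, then $G\ge\max\{1,\mathcal C_A(\tau)/5\}$.*

*Proof.* The vector $(1,0,\dots,0)$ is admissible, so $G\ge1$. Let $x$ attain (3), and put $h_l=\alpha_lx_l$. We bound $\sum_l\log(1+h_l)$ in three parts.

The vector $\nu_l=\lfloor\log_2(1+h_l)\rfloor$ is admissible. If $h_l\ge1$, then $\log(1+h_l)\le2\nu_l$. These indices contribute at most $2G$.

The indices $l\le G$ with $h_l<1$ contribute at most $G$.

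If indices $l>G$ exist, the vector with $G+1$ leading ones is not admissible, so $\tau<(G+1)/\alpha_{G+1}$. These indices contribute at most $\sum_{l>G}h_l\le\alpha_{G+1}\tau\le2G$. ∎

Take $\tau=\mathcal X/\sqrt n$ and an optimal $\nu$. For $X=AU$, (2) gives

$$
X_{i_lj}=c_{lj}+\alpha_lU_{lj},\qquad c_{lj}=\sum_{k<l}A_{i_lk}U_{kj}.
$$

If $|\alpha_lU_{lj}|\le2^{\nu_l}-1$ for all $l,j$, then $\|X\|_*\le\sum_l\|U_{l\cdot}\|_2\le\tau\sqrt n=\mathcal X$. Also $(I-P_A)X=0$, so $X\in\mathfrak X$. This proves the following property.

> **(E)** In each column $j$, the values $X_{i_1j},X_{i_2j},\dots$ may be chosen successively, each anywhere within distance $2^{\nu_l}-1$ of a center $c_{lj}$ determined by the earlier choices. Some $X\in\mathfrak X$ has all the chosen values.

We will store $\nu_l$ binary digits at position $(i_l,j)$, for a total of $d=nG$ digits.

The same construction applies to the second term of (5) by transposition. It applies to the third with the identity matrix, because $\mathfrak X$ contains the nuclear norm ball of radius $\mathcal P$.

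Each of the three terms has the form $T=n'\mathcal C_{A'}(\tau')$ with $n'\le N$. Call it *active* if the first pivot of $A'$ times $\tau'$ is at least $1$. By Lemma D.1, an active term gives $d\ge\max\{n',T/5\}$. By (4), an inactive term is smaller than $N$.

If $D\ge3N$, the largest term is active. If (6) holds, the first two terms are active, so the best $d$ is at least $N$ and exceeds any inactive term. In both cases the best construction has $d\ge D/15$. We describe the rest for the first block, since the other two are identical.

If $d>s$, we use only the first $s$ digits and choose the others arbitrarily. From now on, therefore, $\min\{s,D/15\}\le d\le s$, and $\sqrt{d/s}\ge\mathcal R/4$.

**Part 1.** The ramp loss equals $\frac12-\varepsilon\,\mathrm{clip}(x-\theta)$, where clip truncates to $[-\frac12,\frac12]$. Let all $\varepsilon_t$ be independent fair signs, and let $e_t,\theta_t$ depend only on earlier signs. Then $\mathcal L\equiv\frac12$.

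Visit the positions $(i_l,j)$ in the order of (E). At each one, perform a binary search over $c_{lj}+\{0,\dots,2^{\nu_l}-1\}$. A search step sets $\theta$ to the midpoint of the remaining candidates and observes the position $g=\lfloor s/d\rfloor$ times. It keeps the upper half if the sum of these $g$ signs is nonnegative, and the lower half otherwise.

After $d$ steps, (E) gives a matrix $X\in\mathfrak X$ consistent with all the decisions. Its entry is at distance at least $\frac12$ from each threshold, on the selected side. Each step thus contributes to $S(X)$ half the absolute value of its sign sum. Unused rounds carry fresh signs and contribute zero in expectation. By Khintchine's inequality $\mathbb E|\varepsilon_1+\dots+\varepsilon_g|\ge\sqrt{g/2}$, and since $g\ge s/(2d)$,

$$
\mathbb E\Delta\ge\frac d{2s}\sqrt{\frac g2}\ge\frac14\sqrt{\frac ds}\ge\frac{\mathcal R}{16}.
$$

**Part 2.** For $h\ge1$ and $z\in\mathbb Z$, let $\psi_h(z)=(\lfloor z/2^{h-1}\rfloor\bmod2)-\frac12$. Extend $\psi_h$ to $\mathbb R$ by linear interpolation. The loss

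$$
\ell(x,(h,\varepsilon))=\tfrac12-\varepsilon\psi_h(x)
$$

is $1$-Lipschitz with values in $[0,1]$. Index the $d$ digits by triples $k=(l,j,h)$ with $1\le h\le\nu_l$, and write $\psi^k(X)=\psi_h(X_{i_lj})$.

If $\nu_l\ge1$, every residue class modulo $2^{\nu_l}$ has a member within distance $2^{\nu_l-1}\le2^{\nu_l}-1$ of $c_{lj}$. By (E), the vector $(\psi^k(X))_k$ takes every value in $\{\pm\frac12\}^d$ on $\mathfrak X$.

In each round, draw $k_t=(l,j,h)$ uniformly and draw a fair sign $\varepsilon_t$, all independently. Observe position $(i_l,j)$ with label $(h,\varepsilon_t)$. Then $s\Delta=\frac12\sum_k|T_k|$, where $T_k=\sum_t\varepsilon_t\mathbf 1\{k_t=k\}$.

We have $\mathbb ET_k^2=s/d\ge1$ and $\mathbb ET_k^4\le4(s/d)^2$. Hölder's inequality gives

$$
\mathbb E|T_k|\ge\frac{(\mathbb ET_k^2)^{3/2}}{(\mathbb ET_k^4)^{1/2}}\ge\frac12\sqrt{\frac sd}.
$$

Hence $\mathbb E\Delta\ge\frac14\sqrt{d/s}\ge\mathcal R/16$.

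**Part 3.** Keep this design, but let $\mathbb E[\varepsilon_t\mid k_t=k]=\kappa\omega_k$, where $\omega\in\{\pm1\}^d$ and $\kappa=\frac14\sqrt{d/s}$. Every matrix $X$ satisfies

$$
\mathcal L(X)-\min_{\mathfrak X}\mathcal L=\frac\kappa d\sum_k\Big(\frac12-\omega_k\psi^k(X)\Big).
$$

Two sample laws whose parameters differ only in $\omega_k$ have relative entropy $\frac sd\kappa\log\frac{1+\kappa}{1-\kappa}\le\frac3{16}$. By Pinsker's inequality, their total variation distance is at most $\frac13$. For uniform $\omega$, it follows that $\mathbb E[\omega_k\psi^k(\hat X)]\le\frac16$. The average excess risk is therefore at least $\kappa/3\ge\mathcal R/48$.

The last assertion of the theorem follows from Part 2, Theorem 3.3 and $\Delta\le\mathcal B$. ∎

## E. Proof of Theorem 3.5

Again let $L=\mathcal B=1$.

**Upper bound.** Let $\Phi(x)=x^3/3$ on $[0,1]$ and $\Phi(x)=x-2/3$ for $x\ge1$. This function is convex and increasing, vanishes at $0$, and satisfies

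$$
\Phi(2x)\le8\Phi(x),\qquad(x-1)_+\le\Phi(x),\qquad\int_0^\infty u\,\Phi(x/u)\,du=x^2.
$$

For such a convex function of moderate growth, the inequality of Burkholder, Davis and Gundy (1972) states that all martingale differences $d_t$ satisfy

$$
\mathbb E\,\Phi\Big(\Big|\sum_td_t\Big|\Big)\le C\,\mathbb E\,\Phi\Big(\Big(\sum_td_t^2\Big)^{1/2}\Big).\tag{11}
$$

Let $\ell'$ be a jointly measurable version of $\partial_x\ell$ with $|\ell'|\le1$. For a position $e$ and $w\in\mathbb R$, put

$$
M_e(w)=\sum_t\Big(\mathbb E_{t-1}\big[\mathbf 1\{e_t=e\}\ell'(w,y_t)\big]-\mathbf 1\{e_t=e\}\ell'(w,y_t)\Big).
$$

The squared increments of this martingale sum to at most $W_e=\sum_t(\mathbf 1\{e_t=e\}+p_t(e))^2$. This bound does not depend on $w$, and $\sum_eW_e\le4s$. For every $\lambda>0$,

$$
S(X)-S(0)=\sum_e\int_0^{X_e}M_e(w)\,dw\le\frac\lambda2\|X\|_F^2+\sum_e\int_{\mathbb R}\big(|M_e(w)|-\lambda|w|\big)_+dw.
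$$

Applying (11) to $M_e(w)/(\lambda|w|)$ gives

$$
\mathbb E\big(|M_e(w)|-\lambda|w|\big)_+\le C\,\mathbb E\Big[\lambda|w|\,\Phi\Big(\frac{\sqrt{W_e}}{\lambda|w|}\Big)\Big].
$$

The right side integrates over $w$ to $2C\,\mathbb EW_e/\lambda$. Since $\mathbb ES(0)=0$ and $\|X\|_F\le\mathcal X$, we obtain $s\,\mathbb E\Delta\le\lambda\mathcal X^2/2+Cs/\lambda$. Taking $\lambda=\sqrt s/\mathcal X$ gives $\mathcal E^{\rm ad}\le C\mathcal X/\sqrt s$.

The other two upper bounds follow from $\Delta\le1$ and from Theorem 3.3 with $D\le D^*$.

**Lower bound.** Let $A$ and $B$ consist of the first coordinate vectors, so that all pivots equal one. By symmetry assume $n=N$.

If $\mathcal X\ge\sqrt N$, then (6) holds and Theorem 3.4 applies with $D=D^*$.

If $1\le\mathcal X<\sqrt N$, every zero-one pattern on the first $\lfloor\mathcal X^2\rfloor$ entries of row one is feasible. Part 2 of Appendix D, with one digit per entry, gives $\mathcal E^{\rm iid}\ge\frac14\min\{1,\mathcal X/\sqrt{2s}\}$.

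If $\mathcal X<1$, always observe position $(1,1)$, with the ramp loss, threshold $0$ and fair signs. The two matrices whose only nonzero entry is $X_{11}=\pm\mathcal X/2$ give $\mathcal E^{\rm iid}\ge\mathcal X/(2\sqrt{2s})$. ∎

## F. The Number of Observations

**Proof of Corollary 3.6.** The excess risk of an empirical risk minimizer is at most $\sup_{\mathfrak X}(\mathcal L-\hat{\mathcal L})+\sup_{\mathfrak X}(\hat{\mathcal L}-\mathcal L)$. Theorem 3.3, applied to $\ell$ and to $\mathcal B-\ell$, gives sufficiency. Part 3 of Theorem 3.4 gives necessity.

In the example, $a=b=\eta r$, $\mathcal X=N\sqrt r$ and $\mathcal P=(1-\eta)N\sqrt r$, so (6) holds. The last term of (5) is

$$
N^2\log\big(1+(1-\eta)\sqrt{r/N}\big)\asymp(1-\eta)\sqrt r\,N^{3/2}.
$$

For the first term, $\tau=\sqrt{rN}$. We have $\alpha_l^2\ge a/(2N)$ for $l\le\lceil a/2\rceil$. Assign $x_l=\tau/a$ to these indices in (3), and use (4) for the upper bound. This gives

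$$
\frac a2\log\Big(1+\frac1{\sqrt{2\eta}}\Big)\le\mathcal C_A(\tau)\le a\log\Big(1+\sqrt{\frac\mu\eta}\Big).
$$

The same bounds hold for $B$, and (7) follows. ∎

**Proof of Corollary 3.7.** Take the smoothing of Lemma 3.2, and put $H'=CD(\gamma)+\log(1/\delta)$. Define

$$
Q(Y)=\sum_t(Y-R)_{e_t}^2,\qquad T(Y)=\sum_t\zeta_t(Y-R)_{e_t}.
$$

The noise assumption gives $\mathbb Ee^{T(Y)/2-Q(Y)/8}\le1$. Since $\rho_X$ has mean $X$, we have $\int T\,d\rho_X=T(X)$ and $\int Q\,d\rho_X\le Q(X)+s\gamma^2$. By (8) and Markov's inequality, with probability at least $1-\delta$,

$$
T(X)/2-Q(X)/8\le H'+s\gamma^2/8\qquad\text{for all }X\in\mathfrak X.
$$

Least squares gives $Q(\hat X)\le2T(\hat X)$. Hence $Q(\hat X)\le8H'+s\gamma^2$.

Next let $\phi(x)=\min\{x^2,1\}$ and $\Gamma(Y)=\sum_t\mathbb E_{t-1}\phi((Y-R)_{e_t})$. From $e^{-x^2}\le1-\phi(x)/2$ we get $\mathbb Ee^{\Gamma(Y)/2-Q(Y)}\le1$. By (8), with probability at least $1-\delta$,

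$$
\int\Gamma\,d\rho_X\le2\big(Q(X)+s\gamma^2+H'\big)\qquad\text{for all }X\in\mathfrak X.
$$

Since $\sqrt\phi$ is $1$-Lipschitz, $\Gamma(X)\le2\int\Gamma\,d\rho_X+2s\gamma^2$. On both events, therefore, $Q(\hat X)+\Gamma(\hat X)\le C(s\gamma^2+H')$, which is the stated bound. For the last claim, take $\gamma=\sqrt\epsilon$ and use $D(\sqrt\epsilon)\le D(1)/\sqrt\epsilon$. ∎
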